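# A Fundamental Gap Theorem for Convex Control with Additive Noise, and the Planning Horizon of Video Streaming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive controller, such as the bitrate controller of a video player, plans a few steps ahead and ignores the rest. Its guarantees rest on exponentially decaying perturbation bounds, whose rates usually come from curved costs and regular constraints. We show that under unpredictable noise there is a rate that depends on geometry alone.

Consider linear dynamics with convex costs and constraints and $\Lambda$-Lipschitz costs-to-go. Let the decisions, and their images in the state space, lie in sets of diameter $D$. Let the state receive independent Gaussian noise of size $\sigma\le D/2$ in every direction. We prove that the influence of the future beyond $k$ steps is at most $10\Lambda D\,e^{-0.03\sigma^2k/D^2}$. The exponent does not depend on the costs, constraints, dynamics or dimension. If the problem is also time-invariant and strongly convex in the decision, with any modulus, the optimal closed loop has spectral gap at least $\sigma^2/(20D^2)$.

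Against the best causal policy, the minimax regret over $N$ steps with horizon $K<N$ is $(\Lambda DN/K)\,e^{-\Theta(\sigma^2K/D^2)}$, up to absolute constants. The perturbation and regret upper bounds extend to other noise densities and to smooth switching costs on strongly convex coordinates. For streaming with continuous bitrates and conditionally independent timing jitter, they give exponentially near-optimal control of an objective that charges rebuffering directly.

**Keywords:** Model predictive control, Adaptive bitrate streaming, Spectral gap

## 1 INTRODUCTION

An adaptive bitrate (ABR) controller trades video quality against rebuffering and bitrate switching, over a network that it cannot predict well. Many such controllers optimize over a short horizon and then plan again [9, 12, 20]. Batteries, reservoirs and inventories are operated in the same way. In each case the designer must decide how far ahead to plan.

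Chen et al. [20] answered this question for their controller SODA by proving that perturbations of its planning problem decay exponentially in time. Their proof replaces rebuffering by a strongly convex buffer penalty and restricts the range of the throughput. They note that such bounds have been hard to obtain for general constrained problems. Their regret bound also grows with the prediction error, which they measure at about 30% for a standard predictor.

We treat the unpredictable part of the disturbance as part of the model, and compare with the best causal controller. In this setting, noise forces the optimal closed loop to forget its past within a time of order $(D/\sigma)^2$. This is the time that a random walk needs to cross the state space. The conclusion is not automatic, since a general feedback law can hold the system in one of two separate regions for a time exponential in $(D/\sigma)^2$. We show that convexity and optimality exclude any lasting influence of this kind.

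**Our Contributions.** All discrete-time upper bounds assume linear dynamics, convexity, bounded decisions, Lipschitz costs-to-go, and additive noise that has a density and does not affect future data (Section 3).

1) **A Gap Theorem for Convex Control.** We prove exponential decay at a rate set by the noise and the diameter (Theorems 4.1 and 4.2). Switching costs enter only through a cap on this rate. For time-invariant, strongly convex Gaussian problems we deduce a dimension-free spectral gap of the optimal order (Theorem 4.3). Theorem 4.4 is the counterpart for smooth controlled diffusions.

2) **The Minimax Value of Planning Ahead.** For Gaussian problems we determine the minimax regret at every horizon, up to absolute constants in the prefactor and the exponent (Theorems 4.5 and 4.7).

3) **Robustness Against Forecast Errors.** Distant forecasts can be wrong at exponentially small cost, provided the forecast models also have Lipschitz costs-to-go (Theorem 4.6).

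4) **Streaming with Explicit Rebuffering.** For continuous bitrates and jittered download times, we obtain a joint guarantee for quality, rebuffering time and switching. It needs no buffer penalty and no relation between the throughput and the bitrate range (Corollary 5.1).

Table 1: Exponential regret bounds for predictive control.

| Analysis | Costs | Hard constraints | Benchmark | Rate depends on |
|---|---|---|---|---|
| Lin et al. [13] | smooth, strongly convex | none | clairvoyant | conditioning, controllability |
| Lin et al. [16] | smooth | regular active sets | clairvoyant | regularity constants |
| SODA [20] | strongly convex buffer penalty | buffer and bitrate range | clairvoyant | cost weights, buffer, throughput range |
| Shin et al. [18] | quadratic | none | best causal | stabilizability, detectability |
| This paper, Gaussian case | convex, Lipschitz cost-to-go | convex, bounded | best causal | $\sigma/D$ only |

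## 2 ANALYSIS GAPS, OPPORTUNITIES, AND REQUIREMENTS

**Analysis Gaps.** There are three standard routes to exponential decay.

- *Curvature.* Strong convexity and smoothness give a rate that depends on their ratio. Rebuffering time is piecewise linear and has neither property. Active constraints can also destroy the decay [16, Theorem I.2].
- *Minorization.* Two Gaussians whose means are $D$ apart overlap in mass about $e^{-D^2/(8\sigma^2)}$. A one-step Doeblin argument therefore certifies only a horizon exponential in $(D/\sigma)^2$.
- *Coupling.* Reflection coupling gives the rate $\sigma^2/D^2$ when the feedback law does not increase distances. Optimal feedback laws can increase distances, and under constraints they need not be continuous.

**Opportunities.** Optimal decisions never increase a different quantity: the inner product of the difference between two states with the difference between their marginal costs. We call it the *flux*. We couple the noise so that the first factor is multiplied by a random scalar of mean one, while the second factor keeps its mean. Hölder's inequality then makes a fractional moment of the flux contract, however the two factors are correlated.

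**Requirements.** To cover streaming, the argument must allow nonsmooth costs and throughput forecasts. It must also allow a state coordinate that receives no noise, namely the previous bitrate.

## 3 OVERVIEW

### 3.1 A Stochastic Formulation

At each step $t=1,\dots,N$, the controller observes the state
$$x_t=A_ty_{t-1}+w_t,$$
where $y_{t-1}$ is its previous decision and $w_t$ is noise. It then chooses $y_t\in Y_t$ and pays
$$f_t(x_t,y_t)+c_t(z_t,y_t),\qquad z_t=C_ty_{t-1}.$$
Here $A_t$ and $C_t$ are matrices, $y_0\in Y_0$ is given, and:

- $Y_t$ is a nonempty compact convex set of diameter at most $D$, in a Euclidean space of any dimension.
- $f_t$ is the **stage cost**, a closed, jointly convex function with values in $[0,\infty]$. Infinite values encode hard constraints.
- $c_t$ is an optional **switching cost**, which depends on the noiseless memory $z_t$.

For dynamics $x_{t+1}=Ax_t+Bu_t+w_{t+1}$, take $y_t=Ax_t+Bu_t$, and let $f_t(x,y)$ be the least cost of a control leading from $x$ to $y$.

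### 3.2 Incorporating Predictions

Predictable variation is carried by a finite-valued signal $\xi_t$, observed at step $t$, which records its own history. It can describe network regimes or forecasts. The data $A_t,C_t,Y_t,f_t,c_t$ and the noise density $\nu_t$ may all depend on $\xi_t$. We suppress this dependence, and every assumption below is made for every signal value.

Given everything before step $t$, the law of $\xi_t$ depends only on $\xi_{t-1}$. Given also $\xi_t$, the noise $w_t$ has density $\nu_t$. Thus $w_t$ moves the state but carries no news about later steps.

**Assumption 1 (Noise).** *There are $p\in(0,1]$ and $\varepsilon\in(0,1/2]$ such that, for all $t$ and $y,y'\in Y_{t-1}$,*
$$\int\min\{\nu_t(w),\ \nu_t(w+\varepsilon A_t(y'-y))\}\,dw\ \ge\ p .$$

**Assumption 2 (Switching costs).** *For each $t$, $c_t(z,y)=c_t^0(z,y)+\frac{\mu_t}{2}\|z\|^2$. The function $c_t^0\ge0$ is convex and differentiable on the whole space, $\nabla_zc_t^0(\cdot,y)$ is $\ell_t$-Lipschitz for every $y$, and $\ell_t\varepsilon^2\le2\mu_t$.*

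Assumption 2 holds trivially when $c_t=0$. It involves $f_t$ in no way.

Fix a final time $T\le N$ and a continuous convex terminal cost $\varphi$ on $Y_T$, which may depend on $\xi_T$. The *costs-to-go* are defined by $U_T=\varphi$ and
$$V_t(x,z)=\min_{y\in Y_t}\{f_t(x,y)+c_t(z,y)+U_t(y)\},\qquad U_{t-1}(y)=\mathbb E\big[V_t(A_ty+w_t,C_ty)\mid\xi_{t-1}\big].\tag{1}$$
These functions are closed and convex. An *optimal policy* is a measurable choice of minimizers in (1).

**Assumption 3 (Recoverability).** *For $\varphi=0$ and every $T$, each $U_t$ is finite and $\Lambda$-Lipschitz on $Y_t$.*

In words, a deviation can be repaired at proportional cost. The constant $\Lambda$ will appear only in prefactors.

A **Gaussian instance** with parameters $(\Lambda,D,\sigma)$, where $0<\sigma\le D/2$, is an instance in which Assumption 3 holds, $c_t=0$, each $A_tY_{t-1}$ has diameter at most $D$, and each $\nu_t$ is Gaussian with covariance at least $\sigma^2I$. It satisfies Assumption 1 with $\varepsilon=\sigma/D$ and $p=0.6$. Indeed, the overlap is at least $2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function.

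### 3.3 Control Mechanism

A controller with *horizon* $K$ knows, at step $t$, the model for the steps up to $t+K-1$. It knows the laws of the coming signals and noise, but not their values.

For $1\le J\le K$, the controller $\mathrm{MPC}(K,J)$ plans at times $t=1,1+J,1+2J,\dots$. It solves (1) with $T=\min\{t+K-1,N\}$ and $\varphi=0$, and follows the resulting policy for $J$ steps. The case $J=1$ is ordinary stochastic model predictive control.

As in [18], the *regret* of a controller is its expected cost minus the least expected cost of a causal policy that knows the whole model.

## 4 THEORETICAL INSIGHTS

Assumptions 1–3 are in force in Theorems 4.1, 4.2, 4.5 and 4.6. We write $\operatorname{osc}F=\sup F-\inf F$ and
$$\lambda=p\varepsilon^2/12,\qquad \rho=e^{-3\lambda/5}=e^{-p\varepsilon^2/20}.$$
For Gaussian instances, $\lambda=\sigma^2/(20D^2)$ and $\rho=e^{-0.03\sigma^2/D^2}$.

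### 4.1 The Gap Theorem

Let $F$ be convex and finite at $a$ and $a'$, and write $F'(a;d)$ for its one-sided directional derivative. The **flux** is
$$\Psi_F(a,a')=-F'(a;a'-a)-F'(a';a-a')\in[0,\infty].$$
For differentiable $F$ it equals $\langle\nabla F(a)-\nabla F(a'),a-a'\rangle$. It is additive in $F$, and is at most $2\Lambda\|a-a'\|$ when $F$ is $\Lambda$-Lipschitz.

Let $m\ge0$ be such that every $f_t(x,y)-\frac m2\|y\|^2$ is convex. The value $m=0$ is always allowed.

**Theorem 4.1.** *Fix a terminal cost, an optimal policy, a time $s<T$, a signal value $\xi_s$, and $y_s,y_s'\in Y_s$. The two closed loops started from $y_s$ and $y'_s$ can be coupled, with a common signal, so that for $s<t\le T$,*
$$\mathbb E\Big[\big(\Psi_{U_t}(y_t,y_t')+m\|y_t-y_t'\|^2\big)^{1/3}\Big]\le e^{-\lambda(t-s)}\,\Psi_{U_s}(y_s,y_s')^{1/3}.$$

The flux can vanish between distinct points when costs are flat. The next theorem shows that this does not matter for costs-to-go.

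**Theorem 4.2 (Exponentially decaying perturbations).** *Let $\varphi_0,\varphi_1$ be convex $\Lambda$-Lipschitz terminal costs at time $T=s+k$. Suppose that their costs-to-go $U^0_s,U^1_s$ are $\Lambda$-Lipschitz. Then, for every $\xi_s$,*
$$\operatorname{osc}(U^1_s-U^0_s)\le10\Lambda D\,\rho^{k}.$$

Additive constants do not affect decisions, so the oscillation measures the full influence of the terminal cost.

For a Markov chain, define the *spectral gap* as $-\log r$, where $r$ is the spectral radius of its transition operator on bounded functions modulo constants.

**Theorem 4.3 (Fundamental gap).** *Consider a time-invariant problem without a signal that is a $(\Lambda,D,\sigma)$ Gaussian instance for every $N$.*

*(a) Value iteration from zero converges modulo constants, with error at most $10\Lambda D\rho^k$ after $k$ steps, to a solution $U$ of the average-cost Bellman equation.*

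*(b) If $m>0$, the chain $(y_t)$ under the policy that is greedy for $U$ has spectral gap at least $\sigma^2/(20D^2)$.*

*(c) For all $\Lambda>0$ and $0<\sigma\le D/2$, some scalar problem of this kind with $m>0$ has spectral gap at most $\pi^2\sigma^2/(2D^2)$.*

The chain need not be reversible, and the bound in (b) does not deteriorate as $m\to0$. The same phenomenon occurs in continuous time.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^n$ be open and convex with diameter at most $D$, and let $L:\Omega\times\mathbb R^n\to(-\infty,\infty]$ be jointly convex. Let $V\in C^3(\Omega)$, with $\nabla^2V\succeq mI$ for some $m>0$, solve*
$$\tfrac{\sigma^2}{2}\Delta V(x)+\min_v\{L(x,v)+\langle\nabla V(x),v\rangle\}=\bar g$$
*for a constant $\bar g$, with a locally Lipschitz minimizer $v^*(x)$. Suppose that $dX=v^*(X)dt+\sigma dB$ never leaves $\Omega$. Then two copies started from $x,x'$ can be coupled so that*
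$$\mathbb E\|X_t-X_t'\|^{1/2}\le\big(\Psi_V(x,x')/m\big)^{1/4}e^{-\sigma^2t/(3D^2)}.$$
*Hence every nonconstant Lipschitz $\psi$ with $\mathbb E_x\psi(X_t)=e^{-\theta t}\psi(x)$ has $\operatorname{Re}\theta\ge\sigma^2/(3D^2)$.*

When $L$ is $\|v\|^2/2$ plus a convex potential, $X$ is the ground-state diffusion of a Schrödinger operator. This is the setting of the classical fundamental gap, where the sharp constant is known [5, 8].

### 4.2 Exact Forecasts

**Theorem 4.5.** *The regret of $\mathrm{MPC}(K,J)$ is at most $10\Lambda D\,(N/J)\,\rho^{K-J}$.*

On Gaussian instances, ordinary stochastic MPC therefore has regret at most $\delta$ per step once $K$ is of order $(D/\sigma)^2\log(10\Lambda D/\delta)$. It needs no terminal cost or terminal constraint.

### 4.3 Inexact Forecasts

Suppose that, at step $t$, $\mathrm{MPC}(K,1)$ plans with forecast laws $\hat\nu_{t+j|t}$ in place of $\nu_{t+j}$. These need not have densities. Let $e_{t,j}$ be the Wasserstein-1 distance between the two laws, maximized over signal values, with $e_{t,j}=0$ if $t+j>N$.

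**Theorem 4.6.** *Let the true and forecast laws have finite means and be supported in a set $\mathcal W$. Suppose that, for every choice of such laws, Assumption 3 holds and the corresponding $V_t$ is $\Lambda$-Lipschitz in $x$ on $A_tY_{t-1}+\mathcal W$. Then the regret is at most*
$$\sum_{t=1}^N\mathbb E\min_{0\le k<K}\Big(10\Lambda D\rho^k+2\Lambda\sum_{j=1}^ke_{t,j}\Big).$$

### 4.4 Lower Bounds

**Theorem 4.7.** *Let $N>K\ge1$ and $0<\sigma\le D/2$. Let $\mathcal R$ be the least worst-case regret over $(\Lambda,D,\sigma)$ Gaussian instances among all controllers with horizon $K$, including randomized ones. Then*
$$\frac{\Lambda DN}{32K}\exp\Big(-\frac{\pi^2\sigma^2K}{D^2}\Big)\ \le\ \mathcal R\ \le\ \frac{21\Lambda DN}{K}\exp\Big(-\frac{\sigma^2K}{70D^2}\Big).$$

The regret per step thus falls like $1/K$ until $K$ reaches $(D/\sigma)^2$, and exponentially afterwards. The lower bound uses a single buffer.

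The next result explains the two conditions that we place on the noise.

**Proposition 4.8.** *Theorem 4.2 fails, for every $\rho<1$, under either of the following relaxations.*

*(a) Assumption 1 is replaced by a lower bound on the variance. There is a scalar example with no decay at all.*

*(b) The density $\nu_t$ may depend on $w_{t-1}$. There is a planar example in which the oscillation equals $1/k$.*

## 5 APPLICATION TO VIDEO STREAMING

Choose units so that the lowest bitrate is $1$, and let $r_{\max}$ be the highest. During interval $t$, the network delivers $\omega_t$ units of data in $\tau_t$ seconds. The time-based model of [20] has $\tau_t\equiv1$. Cutting the stream into chunks of equal size instead makes $\omega_t$ constant and puts all throughput variation into $\tau_t$.

The decision is $y_t=(q_t,u_t)\in[0,x_{\max}]\times[1/r_{\max},1]$. It consists of the buffer level and the inverse bitrate at the start of the next interval. Before any stall or overflow, the buffer balance is
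$$x_t=q_{t-1}+\omega_tu_{t-1}-\tau_t .$$
The cost of interval $t$ is
$$\underbrace{\omega_tu_{t-1}^2}_{\text{distortion}}+\underbrace{\alpha\,(q_t-x_t)_+}_{\text{rebuffering}}+\underbrace{\gamma\,(u_t-u_{t-1})^2}_{\text{switching}}+\beta\,b(q_t).$$
The distortion and switching terms are those of [20]. Raising the buffer above $x_t$ requires pausing playback, and lowering it discards video. The buffer penalty $b\ge0$ is any continuous convex function. We take $\alpha,\gamma>0$ and $\beta\ge0$, so this penalty may be absent.

**Corollary 5.1.** *Let $\omega_t\in[\omega_{\min},\omega_{\max}]$ be determined by the signal, with $\omega_{\min}>0$. Let $w_t=-\tau_t$ be noise in the sense of Section 3.2, with finite mean. Suppose that its density overlaps each of its shifts of size at most $\sigma$ in mass at least $1/2$. Put*
$$\varepsilon=\min\Big\{\frac12,\ \frac{\sigma}{x_{\max}+\omega_{\max}},\ \sqrt{\frac{2\omega_{\min}}{\gamma}}\Big\},\qquad\Lambda=\alpha+(\alpha+2)\omega_{\max}+2\gamma .$$
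*Then $\mathrm{MPC}(K,1)$ has regret at most $10\Lambda(x_{\max}+1)N\,e^{-\varepsilon^2(K-1)/40}$.*

*Proof.* Take $A_t=(1,\omega_t)$, $z_t=u_{t-1}$ and $D=x_{\max}+1$. Since $|A_t(y-y')|\le x_{\max}+\omega_{\max}$, Assumption 1 holds with $p=1/2$. Let $c_t$ be the distortion plus the switching term. Then Assumption 2 holds with $\mu_t=2\omega_t$ and $\ell_t=2\gamma$. For fixed $y_t$, the cost of interval $t$ is $\Lambda$-Lipschitz in $y_{t-1}$, and the feasible set is fixed. This gives Assumption 3. Now apply Theorem 4.5. □

Jitter that is uniform on an interval of length $2\sigma$ satisfies the overlap condition. The optimal cost is at least $N\omega_{\min}/r_{\max}^2$, so the ratio of the controller's cost to the best causal cost also tends to one exponentially. The sufficient horizon shrinks with the buffer, which is favorable for the low-latency streams singled out as future work in [20].

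## 6 RELATED WORK

### 6.1 Adaptive Bitrate Streaming

BOLA [11] uses Lyapunov methods to give guarantees for quality and rebuffering. Predictive bitrate control was developed in [9], and Fugu [12] plans with a distribution of download times, as the controller here does. SODA [20] added guarantees that include switching, and is the starting point of this paper. Its benchmark is the clairvoyant optimum, so its regret bounds and ours do not imply each other.

### 6.2 Predictive and Stochastic Control

Deterministic perturbation bounds and their conversion to regret appear in [13, 16, 17]. The closest regret result is that of Shin, Na and Anitescu [18], who prove exponential near-optimality of stochastic MPC for quadratic costs under stabilizability and detectability. Other rolling-horizon bounds use Doeblin coefficients [7], discounting [14] or turnpike assumptions [21].

Conforti [15] obtains exponential turnpike estimates for controlled diffusions by reflection coupling. Anugu and Pang [22] obtain exponential convergence of relative value iteration by Harris-type arguments. The rates in these works depend on the drift and the costs.

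### 6.3 Spectral Gaps and Couplings

Bounds of order $1/D^2$ on convex domains go back to Payne and Weinberger [1]. For Schrödinger operators they are due to Singer, Wong, Yau and Yau [5], and to Andrews and Clutterbuck [8]. Altschuler and Talwar [19] prove the corresponding mixing time for the projected Langevin algorithm, whose update is nonexpansive.

Both ingredients of our proof have precedents. The flux is a classical Lyapunov function in optimal growth theory [3, 4], where its decrease comes from curvature. The coupling is a form of the Mineka, or refined basic, coupling [2, 10], and of reflection coupling [6] in continuous time. The new step is their combination through a fractional moment, which removes the need for both curvature and nonexpansiveness.

## 7 LIMITATIONS AND FUTURE WORK

Our benchmark is the best causal policy, and we make no claim about the clairvoyant one. Convexity excludes discrete bitrate ladders. The noise must not affect future data, and Proposition 4.8(b) shows that this condition cannot simply be dropped. Whether it can be dropped for the scalar streaming model is left open.

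The constants in the exponents are not sharp. We bound the length of the horizon, and solving (1) may still be expensive in high dimension. We report no experiments.

## 8 CONCLUSION

For bounded convex control problems with fresh Gaussian noise and Lipschitz costs-to-go, the worst-case decay length is of order $(D/\sigma)^2$. This one ratio governs the decay of perturbations and the value of planning ahead. In the time-invariant, strongly convex case it also governs the spectral gap. For streaming with continuous bitrates and jitter, it allows rebuffering to be optimized directly, with a guarantee.

## A PROOF OUTLINE

Theorem 4.1 rests on three lemmas about a single step $t$. Fix $\xi_{t-1}$ and $y,y'\in Y_{t-1}$ with $\Psi_{U_{t-1}}(y,y')<\infty$. Terminal costs are bounded, so all costs-to-go $U$ are finite by Assumption 3.

The first lemma couples the noise.

**Lemma A.1.** *Given $\xi_t$, there are random variables $w,w'$, each with density $\nu_t$, and $Z\in\{1-\varepsilon,1,1+\varepsilon\}$, such that $x=A_ty+w$ and $x'=A_ty'+w'$ satisfy*
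$$x'-x=Z\,A_t(y'-y),\qquad \mathbb E\sqrt Z\le1-p\varepsilon^2/8 .$$

Put $z=C_ty$, $z'=C_ty'$ and $d=(A_t(y'-y),\,z'-z)$. Define
$$Q=-V_t'\big((x,z);d\big)-V_t'\big((x',z');-d\big).$$
The second lemma uses only the marginal laws of $w$ and $w'$.

**Lemma A.2.** *Both terms of $Q$ are integrable, and $\mathbb EQ=\Psi_{U_{t-1}}(y,y')$.*

The third lemma uses the optimality of the next decisions.

**Lemma A.3.** *Let $a$ and $a'$ be minimizers in (1) at $(x,z)$ and $(x',z')$. Almost surely,*
$$\Psi_{U_t}(a,a')+m\|a-a'\|^2\le ZQ .$$

Hölder's inequality combines the three lemmas into Theorem 4.1. Theorem 4.2 follows by interpolating between the two terminal costs, after adding a small quadratic term at the last step. The regret bounds then follow by telescoping.

## B PROOFS OF THE GAP THEOREMS

### B.1 Proof of Lemma A.1

Let $h=\varepsilon A_t(y'-y)$ and draw $w\sim\nu_t$. Given $w$, set $S=\pm1$ with respective probabilities $\frac12\min\{1,\nu_t(w\pm h)/\nu_t(w)\}$, and set $S=0$ otherwise. Let $w'=w+Sh$ and $Z=1+\varepsilon S$. Then $x'-x=ZA_t(y'-y)$.

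The mass moved from $w$ to $w+h$ has density $\frac12\min\{\nu_t(w),\nu_t(w+h)\}$, and so does the mass moved back. Hence $w'\sim\nu_t$. By Assumption 1, $\mathbb P(S=1)=\mathbb P(S=-1)\ge p/2$. The claim follows from $\frac12(\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon})\le1-\varepsilon^2/8$. □

### B.2 Proof of Lemma A.2

For $\theta\in(0,1]$, equation (1) gives
$$\frac{U_{t-1}(y+\theta(y'-y))-U_{t-1}(y)}{\theta}=\mathbb E\,\frac{V_t((x,z)+\theta d)-V_t(x,z)}{\theta}.$$
The integrand is integrable at $\theta=1$, because $U_{t-1}$ is finite and $V_t$ is bounded below. By convexity it decreases as $\theta\downarrow0$. Monotone convergence gives
$$U_{t-1}'(y;y'-y)=\mathbb EV_t'((x,z);d).$$
Since $w'\sim\nu_t$, the same argument gives $U_{t-1}'(y';y-y')=\mathbb EV_t'((x',z');-d)$.

Both integrands have integrable positive parts, and the sum of their expectations is $-\Psi_{U_{t-1}}(y,y')>-\infty$. So both are integrable. □

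### B.3 Proof of Lemma A.3

Write $\delta=z'-z$. Almost surely $V_t$ is finite at both states, so $f_t(x,a)$ and $f_t(x',a')$ are finite. By Lemma A.1,
$$(x,z)+\theta Zd=\big(x+\theta(x'-x),\ z+\theta Z\delta\big).$$
At this state, use the decision $a_\theta=a+\theta(a'-a)\in Y_t$. Convexity of $f_t-\frac m2\|y\|^2$ gives
$$\begin{aligned}V_t((x,z)+\theta Zd)-V_t(x,z)\le{}&\theta\,[f_t(x',a')-f_t(x,a)]-\tfrac m2\theta(1-\theta)\|a'-a\|^2\\&+c_t(z+\theta Z\delta,a_\theta)-c_t(z,a)+U_t(a_\theta)-U_t(a).\end{aligned}$$
Divide by $\theta$ and let $\theta\downarrow0$:
$$ZV_t'((x,z);d)\le f_t(x',a')-f_t(x,a)-\tfrac m2\|a'-a\|^2+\langle\nabla c_t(z,a),(Z\delta,a'-a)\rangle+U_t'(a;a'-a).$$
Add the same inequality with the two copies exchanged. The values of $f_t$ cancel, and we obtain
$$ZQ\ge\Psi_{U_t}(a,a')+m\|a'-a\|^2+E,\qquad E=\langle\nabla c_t(z',a')-\nabla c_t(z,a),(Z\delta,a'-a)\rangle .$$

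It remains to show that $E\ge0$. Let $g=\nabla_zc^0_t(z',a')-\nabla_zc^0_t(z,a)$. The convex function $H=c_t^0-\langle\nabla c^0_t(z,a),\cdot\rangle$ is minimized at $(z,a)$. Smoothness in $z$ therefore gives, for every $v$,
$$H(z,a)\le H(z'-v,a')\le H(z',a')-\langle g,v\rangle+\tfrac{\ell_t}2\|v\|^2 .$$
Add the corresponding inequality with the two points exchanged and $v$ replaced by $-v$. This yields
$$\langle\nabla c^0_t(z',a')-\nabla c^0_t(z,a),(\delta,a'-a)\rangle\ge2\langle g,v\rangle-\ell_t\|v\|^2 .$$
The quantity $E$ equals the left side plus $(Z-1)\langle g,\delta\rangle+\mu_tZ\|\delta\|^2$. Choosing $v=(1-Z)\delta/2$ and using Assumption 2, we get
$$E\ge\big(\mu_tZ-\tfrac{\ell_t}4(Z-1)^2\big)\|\delta\|^2\ge\big(\tfrac{\mu_t}2-\tfrac{\ell_t\varepsilon^2}4\big)\|\delta\|^2\ge0 .\qquad\square$$

### B.4 Proof of Theorem 4.1

We may assume that the initial flux is finite. At each step, draw a common signal, couple the noise by Lemma A.1, and apply the optimal policy in both copies. Each copy has the law of the closed loop.

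Lemma A.3 shows in particular that $Q\ge0$. Conditionally on the past, Hölder's inequality and Lemmas A.1 and A.2 give
$$\mathbb E(ZQ)^{1/3}\le(\mathbb EQ)^{1/3}\big(\mathbb E\sqrt Z\big)^{2/3}\le e^{-p\varepsilon^2/12}\,\Psi_{U_{t-1}}(y_{t-1},y'_{t-1})^{1/3}.$$
Apply Lemma A.3 to the left side and iterate. □

### B.5 Proof of Theorem 4.2

Let $M=\Lambda D$, $\eta=\rho^k$ and $\psi=U^1_s-U^0_s$. Since $\operatorname{osc}\psi\le2M$, we may assume that $\eta<1/2$. Fix $a,a'\in Y_s$, and move them toward each other by setting
$$y_s=a+\eta(a'-a),\qquad y_s'=a'-\eta(a'-a).$$
For each value of $\xi_T$, choose a point $o\in Y_T$. For $\theta\in[0,1]$, let $W^\theta$ be the cost-to-go at time $s$ for the terminal cost
$$\varphi^\theta(y)=(1-\theta)\varphi_0(y)+\theta\varphi_1(y)+\eta M\|y-o\|^2/D^2 .$$

*Bounding the initial flux.* Monotonicity of (1) gives $0\le W^i-U^i_s\le\eta M$ for $i=0,1$. For each $\xi_T$, the difference $\varphi^\theta-\varphi^0$ has oscillation at most $2M$. The law of $\xi_T$ does not depend on the decisions, so $\operatorname{osc}(W^\theta-W^0)\le2M$. Hence $\operatorname{osc}W^\theta\le4M$.

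A convex function on $[0,1]$ with oscillation at most $4M$ has slopes of absolute value at most $4M/\eta$ on $[\eta,1-\eta]$. Applying this to $W^\theta$ on the segment from $a$ to $a'$ gives
$$\Psi_{W^\theta}(y_s,y_s')\le8M/\eta .$$

*Bounding the final distance.* We have $\Psi_{\varphi^\theta}(y,y')\ge2\eta M\|y-y'\|^2/D^2$. Theorem 4.1 therefore couples the optimal closed loops for $\varphi^\theta$ so that
$$\mathbb E\frac{\|y_T-y'_T\|}{D}\le\mathbb E\Big(\frac{\|y_T-y'_T\|}{D}\Big)^{2/3}\le\Big(\frac4{\eta^2}\Big)^{1/3}e^{-\lambda k}=4^{1/3}\eta .$$
The last step uses $e^{-\lambda k}=\eta^{5/3}$.

*Integrating over $\theta$.* For fixed $y$, the value $W^\theta(y)$ is a minimum over policies of affine functions of $\theta$ with bounded slopes. It is therefore concave and Lipschitz in $\theta$. Where it is differentiable, its derivative is $\mathbb E(\varphi_1-\varphi_0)(y_T)$ under any optimal policy. Since $\varphi_1-\varphi_0$ is $2\Lambda$-Lipschitz, for almost every $\theta$,
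$$\Big|\frac{d}{d\theta}\big[W^\theta(y_s)-W^\theta(y_s')\big]\Big|\le2\cdot4^{1/3}\eta M\le4\eta M .$$
Integrate over $[0,1]$. Replacing $W^1-W^0$ by $\psi$ at the two points costs at most $2\eta M$. Moving the points back to $a,a'$ costs at most $4\eta M$, because $\psi$ is $2\Lambda$-Lipschitz. Thus $|\psi(a)-\psi(a')|\le10\eta M$. □

### B.6 Proof of Theorem 4.3(a) and (b)

Let $\mathcal T$ be the operator $U_t\mapsto U_{t-1}$ in (1). Theorem 4.2, with $\varphi_0=0$ and $\varphi_1=\mathcal T^j0$, gives
$$\operatorname{osc}(\mathcal T^{k+j}0-\mathcal T^k0)\le10\Lambda D\rho^k.$$
So $\mathcal T^k0$ converges modulo constants, at this rate, to a convex $\Lambda$-Lipschitz function $U$. Since $\mathcal T$ is nonexpansive for the oscillation seminorm, $\mathcal TU-U$ is constant. This proves (a).

The greedy policy is optimal for the terminal cost $U$ at every horizon. If $m>0$, Theorem 4.1 couples any two starting points so that
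$$\mathbb E\|y_k-y_k'\|\le D^{1/3}\,\mathbb E\|y_k-y'_k\|^{2/3}\le D^{1/3}(2\Lambda D/m)^{1/3}e^{-\lambda k}.$$
Let $P$ be the transition operator and let $\psi$ be bounded. The next decision depends on $y$ only through $Ay+w$. The total variation bound for shifted Gaussians shows that $P\psi$ is Lipschitz with constant $\|A\|\operatorname{osc}\psi/\sigma$. Hence
$$\operatorname{osc}P^{k+1}\psi\le Ce^{-\lambda k}\operatorname{osc}\psi,$$
with $C$ independent of $k$ and $\psi$. The spectral radius is therefore at most $e^{-\lambda}$. □

Part (c) is proved in Appendix E.

### B.7 Proof of Theorem 4.4

Let $\mathcal L$ be the generator of $X$. The $C^1$ function
$$(x,v)\mapsto\bar g-\tfrac{\sigma^2}2\Delta V(x)-\langle\nabla V(x),v\rangle$$
lies below $L$ and touches it at each point $(x,v^*(x))$. Its gradient there is $(-\mathcal L\nabla V(x),-\nabla V(x))$, which is therefore a subgradient of $L$. Monotonicity of subgradients gives
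$$\langle\mathcal L\nabla V(x)-\mathcal L\nabla V(x'),x-x'\rangle+\langle\nabla V(x)-\nabla V(x'),v^*(x)-v^*(x')\rangle\le0.\tag{2}$$

Couple the diffusions by reflection until they meet, and keep them equal afterwards. That is, with $r=\|X-X'\|$ and $e=(X-X')/r$, drive $X'$ by $(I-2ee^\top)dB$. Write
$$\Psi=\Psi_V(X,X')\ge mr^2,\qquad \kappa=\frac{r^2}{\Psi}\,e^\top\big(\nabla^2V(X)+\nabla^2V(X')\big)e .$$
The martingale part of $X-X'$ is $2\sigma e\,\langle e,dB\rangle$. The coefficient of $\langle e,dB\rangle$ in $d(\nabla V(X)-\nabla V(X'))$ is $\sigma(\nabla^2V(X)+\nabla^2V(X'))e$.

By the product rule and (2), the drift of $\Psi$ is at most $2\kappa\sigma^2\Psi/r^2$. The coefficient of $\langle e,dB\rangle$ in $d\Psi$ is $\sigma(\kappa+2)\Psi/r$, and its square is a lower bound for the rate of quadratic variation. By Itô's formula, the drift of $\Psi^{1/4}$ is at most
$$\frac{\sigma^2\Psi^{1/4}}{4r^2}\Big(2\kappa-\frac38(\kappa+2)^2\Big)=-\frac{\sigma^2\Psi^{1/4}}{4r^2}\Big(\frac43+\frac38\Big(\kappa-\frac23\Big)^2\Big)\le-\frac{\sigma^2}{3D^2}\Psi^{1/4}.$$
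Localization and Fatou's lemma give $\mathbb E\Psi_t^{1/4}\le e^{-\sigma^2t/(3D^2)}\Psi_0^{1/4}$, which proves the first claim.

For the second, choose $x,x'$ with $\psi(x)\ne\psi(x')$, and let $t\to\infty$ in
$$|e^{-\theta t}|\,|\psi(x)-\psi(x')|\le\operatorname{Lip}(\psi)\,D^{1/2}\,\mathbb E\|X_t-X_t'\|^{1/2}.\qquad\square$$

## C PROOF FOR EXACT FORECASTS

**Proof of Theorem 4.5.** Let $U$ denote the costs-to-go of the full problem, so that the optimal expected cost is $U_0(y_0)$. Consider a block of steps $t,\dots,t'$ over which the controller follows one plan, and let $\hat U$ denote the costs-to-go of that plan.

On this block, the controller minimizes the expected block cost plus $\hat U_{t'}(y_{t'})$. The optimal policy minimizes the expected block cost plus $U_{t'}(y_{t'})$. Subtracting a function of $\xi_{t'}$ alone from either objective changes neither minimizer. Comparing the two policies gives
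$$\mathbb E\big[\text{block cost}+U_{t'}(y_{t'})\mid\text{past}\big]\le U_{t-1}(y_{t-1})+\max_{\xi_{t'}}\operatorname{osc}(U_{t'}-\hat U_{t'}).\tag{3}$$

If $t+K-1\ge N$, the last term is zero. Otherwise $t'=t+J-1$, and there are at most $N/J$ such blocks. For these, apply Theorem 4.2 with $T=t+K-1$, $\varphi_0=0$, $\varphi_1=U_T$ and $k=K-J$. Its Lipschitz hypotheses hold by Assumption 3. Summing (3) over the blocks proves the theorem. □

## D PROOF FOR INEXACT FORECASTS

**Proof of Theorem 4.6.** Condition on the information and forecasts at step $t$, and let $\hat U$ denote the planned costs-to-go. As in (3), the regret at this step is at most $\operatorname{osc}(U_t-\hat U_t)$.

Fix $k<K$ with $t+k\le N$. Let $\tilde U$ denote the costs-to-go of the plan that uses the true laws at steps $t+1,\dots,t+k$ and the forecasts afterwards. Theorem 4.2, with terminal costs $\hat U_{t+k}$ and $U_{t+k}$, gives
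$$\operatorname{osc}(U_t-\tilde U_t)\le10\Lambda D\rho^k.$$
The recursion (1) is nonexpansive in the supremum norm. Changing the law at step $t+j$ changes the expectation in (1) by at most $\Lambda e_{t,j}$. Since $\tilde U_{t+k}=\hat U_{t+k}$, backward induction gives
$$\|\tilde U_t-\hat U_t\|_\infty\le\Lambda\sum_{j\le k}e_{t,j}.$$
These two bounds give the claimed term for this $k$. If $t+k>N$, use the true laws up to step $N$. Then $\tilde U_t=U_t$, and only the second bound is needed. Minimize over $k$ and sum over $t$. □

## E PROOFS OF THE LOWER BOUNDS

### E.1 A Single Buffer

Let $R=D/2$, $Y_t=[-R,R]$, $A_t=1$ and $w_t\sim\mathcal N(0,\sigma^2)$. We use two facts.

First, let $G$ be convex and $\Lambda$-Lipschitz on $[-R,R]$. Then
$$V(x)=\min_{|y|\le R}\{\Lambda|y-x|+G(y)\}$$
is attained at the projection of $x$ onto $[-R,R]$. Hence, almost everywhere,
$$V'(x)=-\Lambda\ \ (x<-R),\qquad V'(x)=G'(x)\ \ (|x|<R),\qquad V'(x)=\Lambda\ \ (x>R).\tag{4}$$

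Second, let $s_k(y)$ be the probability that the Gaussian random walk from $y$ stays in $(-R,R)$ for $k$ steps. Embed the walk in $y+\sigma B_t$, and stop the martingale $e^{\pi^2\sigma^2t/(2D^2)}\cos(\pi(y+\sigma B_t)/D)$ when this process reaches $\pm R$. This gives
$$s_k(y)\ge\cos(\pi y/D)\,e^{-\pi^2\sigma^2k/(2D^2)}.\tag{5}$$

### E.2 Proof of Theorem 4.7

For the upper bound, use Theorem 4.5 with $J=\lceil K/2\rceil$, together with $K-J\ge(K-1)/2$ and $\sigma\le D/2$.

For the lower bound, divide time into blocks of $K+1$ steps, numbered $0,\dots,K$ within each block. Step $0$ is free. Steps $1,\dots,K$ cost $\Lambda|y-x|$. Step $K$ has the additional cost $\Lambda(R+\varsigma y)$, where the signs $\varsigma=\pm1$ are uniform and independent across blocks. Leftover steps are free. Every choice of signs gives a Gaussian instance.

The free step makes each block's optimal cost independent of earlier decisions. Let $G(y)$ be the optimal expected cost of the rest of a block after choosing $y$ at step $0$, when $\varsigma=1$. When $\varsigma=-1$ this cost is $G(-y)$. At step $0$ the controller does not know $\varsigma$. By convexity, its expected regret in the block is at least
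$$\min_y\tfrac12\big(G(y)+G(-y)\big)-\min G=G(0)-\min G .$$

Let $a_k(y)$ be the probability that the walk from $y$ exits within $k$ steps and does so first at the top, minus the corresponding probability for the bottom. Iterating (4) gives
$$G'(y)=\Lambda\big(a_K(y)+s_K(y)\big),$$
where $a_K$ is odd and $s_K$ is even.

We claim that $a_k(y)\le y/R$ on $[0,R]$. This holds for $a_0=0$. Extend $a_k$ by $\operatorname{sign}(x)$ outside $[-R,R]$, so that $a_{k+1}(y)=\mathbb Ea_k(y+w)$. By induction, $x/R-a_k(x)$ is odd and nonnegative for $x\ge0$. Gaussian convolution preserves this property, because $\nu(x-y)\ge\nu(x+y)$ for $x,y\ge0$. It also fixes the function $x/R$. The claim follows.

Put $s=s_K(0)$. Since $G'$ is nondecreasing, for $y\in[0,R]$ we have
$$G'(-y)=G'(y)-2\Lambda a_K(y)\ge\Lambda(s-2y/R).$$
Integrating over $[0,sR/2]$ and using (5),
$$G(0)-\min G\ge\frac{\Lambda Ds^2}{8}\ge\frac{\Lambda D}8e^{-\pi^2\sigma^2K/D^2}.$$
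There are $\lfloor N/(K+1)\rfloor\ge N/(4K)$ blocks. Some fixed choice of signs gives at least the average regret. □

### E.3 Proof of Theorem 4.3(c)

In the setting of Section E.1, take $f(x,y)=\Lambda|y-x|+\frac m2y^2$, where $m=4\chi\Lambda/D$ and $\chi=\mathbb P(w>D)$.

We show that $G_k=\mathcal T^k0+\frac m2y^2$ is $\Lambda$-Lipschitz for all $k$. This holds for $k=0$, since $mR=2\chi\Lambda\le\Lambda$. Suppose that it holds for $k$. From any $y$, the next state lies above $R$ with probability at least $\chi$, and below $-R$ with probability at least $\chi$. By (4), the slopes of $\mathcal T^{k+1}0$ have absolute value at most $(1-2\chi)\Lambda$. So the claim holds for $k+1$.

In the limit, $U+\frac m2y^2$ is $\Lambda$-Lipschitz. The greedy policy is unique by strong convexity, and is therefore the projection onto $[-R,R]$.

For fixed noise, $y_k$ is a nondecreasing Lipschitz function of $y_0$. Its derivative is $1$ when the walk stays in $(-R,R)$. For $\psi(y)=y$, inequality (5) then gives
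$$\operatorname{osc}P^k\psi\ge\int_{-R}^Rs_k(y)\,dy\ge\frac{2D}{\pi}e^{-\pi^2\sigma^2k/(2D^2)} .$$
So the spectral radius is at least $e^{-\pi^2\sigma^2/(2D^2)}$. □

### E.4 Proof of Proposition 4.8

(a) Let $Y=[-\frac12,\frac12]$ and $A=1$, and let $w=\pm1$ with equal probability. Let $f(x,y)=|x+y|$ if $|x-y|\le1$, and $f=\infty$ otherwise. Let $\varphi$ be convex and $1$-Lipschitz, and let $a$ be the previous decision.

If $w=1$, the controller minimizes $a+1+y+\varphi(y)$ over $y\ge a$. If $w=-1$, it minimizes $1-a-y+\varphi(y)$ over $y\le a$. In both cases $y=a$ is optimal. Averaging gives $\mathcal T\varphi=\varphi+1$, so differences between terminal costs never decay.

(b) Let $\zeta_t,\zeta_t'$ be independent and uniform on $[-1,1]$, and put $w_t=(\zeta_t,\ \zeta_{t-1}+\zeta'_t)$. Given the past, $w_t$ is uniform on a square of side $2$, so its conditional density satisfies Assumption 1 for a fixed $p$ and $\varepsilon$.

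The decision is $y_t=(a_t,v_t)\in[-1,1]\times[-3,3]$, and the state is $x_t=(a_{t-1},-v_{t-1})+w_t$. The stage cost is $(x_t^{(2)})^2$, subject to $a_t+v_t=x_t^{(1)}$.

The constraint forces $v_t=a_{t-1}+\zeta_t-a_t$, which is feasible for every $a_t\in[-1,1]$. Thus $x^{(2)}_{t+1}=a_t-a_{t-1}+\zeta'_{t+1}$, and step $t+1$ has conditional expected cost $(a_t-a_{t-1})^2+\frac13$.

Take $\varphi_0=0$ and $\varphi_1(a,v)=(a+v)^2$. The conditional expectation of $\varphi_1(y_T)$ is $a_{T-1}^2+\frac13$. The cost of step $s+1$ is the same in both problems. With $T=s+k$, we get
$$U^1_s-U^0_s=\frac13+\min\Big\{\sum_{t=s+1}^{T-1}(a_t-a_{t-1})^2+a_{T-1}^2\Big\}=\frac13+\frac{a_s^2}{k}.$$
All the costs-to-go are uniformly Lipschitz, and the oscillation equals $1/k$. □
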